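\documentclass{article}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\hypo}{hypo}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathsf{D}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Matrix convexity along lines and sandwiched R\'enyi barriers:\\ elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Saunderson and Fawzi proved that operator convexity along lines makes the logarithmic barrier of an epigraph self-concordant. Their proof rests on the integral representation of operator convex functions. We derive their criterion, in its full vector-valued form, by applying the definition of convexity to one pair of $2\times2$ matrices and reading off one entry. In particular, matrix convexity of order two is enough. We also give a direct proof of their optimal barriers for the sandwiched R\'enyi entropies. One application of Cauchy's theorem covers the concave range, the convex range and the perspective of the entropy. Neither proof uses Loewner's theorem, a criterion for matrix convexity, or a previously known joint convexity theorem.
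\end{abstract}

\section{Introduction}

Let $f$ be a convex function, and let $G$ be a self-concordant barrier for its domain. To handle the constraint $t\geq f(x)$ by an interior-point method~\cite{NN}, one would like to know that $-\log(t-f(x))+G(x)$ is self-concordant as well. Extending earlier work on quantum entropies~\cite{FT,FS}, He, Saunderson and Fawzi~\cite{HSF} showed that this holds when $f$ is operator convex along lines.

We give an elementary proof of their theorem. It uses the inequality defining operator convexity only for $2\times2$ matrices, a weaker property known as \emph{$2$-convexity}, so we state the theorem under that hypothesis.

\begin{thm}\label{thm:scalar}
Let $f$ be a real-valued $C^3$ function on an open convex subset $\dom f$ of a finite-dimensional real vector space. Assume that $t\mapsto f(x+th)$ is $2$-convex on $(-1,1)$ whenever $x\in\dom f$ and $x\pm h\in\cl\dom f$. Then, for every $\nu$-self-concordant barrier $G$ for $\cl\dom f$, the function
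\[
(t,x)\mapsto-\log(t-f(x))+G(x)
\]
is a $(1+\nu)$-self-concordant barrier for $\cl\epi f$.
\end{thm}
\begin{proof}
See Section~\ref{sec:criterion}.
\end{proof}

The main technical result of~\cite{HSF} is a vector-valued version of this statement, which is contained in Theorem~\ref{thm:main} below. Both versions reduce to the inequality
\begin{equation}\label{eq:key}
|F'''(0)|\leq-3F''(0)
\end{equation}
for an operator concave function $F$ on $(-1,1)$.

Inequality~\eqref{eq:key} is not new, but the routes to it that we know all pass through the structure theory of matrix convex functions. In~\cite{HSF} it is obtained by differentiating the integral representation of $F$. It also follows from the Bendat--Sherman theorem~\cite{BS}, that difference quotients of operator convex functions are operator monotone, together with the estimates of Hansen and Pedersen for operator monotone functions~\cite{HP} (see~\cite[Lemma V.4.1]{Bhatia}). The closest earlier result is due to Hansen and Tomiyama~\cite[Theorem 2.3]{HT}. Starting from Kraus's divided difference criterion~\cite{Kraus}, they show that $(-F'')^{-1/3}$ is concave if $F$ is $2$-concave and $C^4$ with $F''<0$, and this implies~\eqref{eq:key} for such $F$. Our proof, in Lemma~\ref{lem:two}, goes from the definition to~\eqref{eq:key} in one paragraph and uses none of these results.

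\subsection{Sandwiched R\'enyi entropies}

The principal application in~\cite{HSF} concerns the function
\[
\Psi_\alpha(X,Y)=\tr\Bigl[\bigl(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\bigr)^\alpha\Bigr]
\]
of two positive definite $n\times n$ matrices. The sandwiched R\'enyi entropy~\cite{MDSFT,WWY} is $(\alpha-1)^{-1}\log\Psi_\alpha$. Since $\Psi_\alpha$ is homogeneous of degree one, the perspective of this entropy is
\[
\mathbf{D}_\alpha(u;X\|Y)=\frac{u}{\alpha-1}\log\frac{\Psi_\alpha(X,Y)}{u},\qquad u>0.
\]

\paragraph{Main results}
We also give a simpler proof of the following two results, which are Theorems 1.2 and 1.3 of~\cite{HSF}.

\begin{thm}\label{thm:renyi}
Let $n\geq1$.
\begin{enumerate}[label=(\roman*)]
\item For $\alpha\in[\frac12,1]$, the cone $\cl\hypo\Psi_\alpha$ has the $(1+2n)$-logarithmically homogeneous self-concordant barrier
\[
-\log(\Psi_\alpha(X,Y)-t)-\log\det X-\log\det Y.
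\]
\item For $\alpha\in[1,2]$, the cone $\cl\epi\Psi_\alpha$ has the $(1+2n)$-logarithmically homogeneous self-concordant barrier
\[
-\log(t-\Psi_\alpha(X,Y))-\log\det X-\log\det Y.
\]
\end{enumerate}
Neither cone has a self-concordant barrier with parameter less than $1+2n$.
\end{thm}

\begin{thm}\label{thm:perspective}
For $n\geq1$ and $\alpha\in[\frac12,1)$, the cone $\cl\epi\mathbf{D}_\alpha$ has the $(2+2n)$-self-concordant barrier
\[
-\log(t-\mathbf{D}_\alpha(u;X\|Y))-\log u-\log\det X-\log\det Y,
\]
and it has no self-concordant barrier with a smaller parameter.
\end{thm}
\begin{proof}[Proof of Theorems~\ref{thm:renyi} and~\ref{thm:perspective}]
See Section~\ref{sec:renyi}.
\end{proof}

\paragraph{Earlier arguments}
In~\cite{HSF}, these theorems are proved by verifying operator concavity or convexity along lines, with a different method for each range of $\alpha$. For $\alpha\leq1$, the proof combines an analytic continuation result of Hiai~\cite{Hiai}, Loewner's theorem, a lemma on transposed functions, and a gluing argument based on the Hansen--Tomiyama criterion. For $\alpha\geq1$, it combines a theorem on functions respecting direct sums, joint concavity of noncommutative perspectives~\cite{ENG}, and an identity that writes $\Psi_\alpha$ through two nested perspectives of Kronecker products.

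We instead prove~\eqref{eq:key} directly, by a contour integral. The continuation of $zF(1/z)$ to the upper half-plane, and the confinement of eigenvalues to a sector, are ideas of Epstein~\cite{Epstein} that were developed by Hiai~\cite{Hiai}. We prove the part of their method that we need. The simplification is that~\eqref{eq:key} requires only the sign of the imaginary part \emph{on the real axis}, and one formula for the arguments of the eigenvalues gives this sign in both ranges of $\alpha$.

\section{Preliminaries}

We write $\Herm^n$, $\Herm^n_+$ and $\Herm^n_{++}$ for the Hermitian, positive semidefinite and positive definite $n\times n$ matrices, and $\succeq$ for the Loewner order. The imaginary part of a square matrix is $\im A=(A-A^*)/(2i)$. Domains of convex or concave functions are open convex subsets of finite-dimensional real vector spaces.

\subsection{Matrix convexity}

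A function $F:(-1,1)\to\R$ acts on Hermitian matrices of norm less than one through their eigenvalues. If $F$ is continuous, then so is $T\mapsto F(T)$, by polynomial approximation. We call $F$ \emph{$n$-concave} if
\begin{equation}\label{eq:concave}
F((1-s)T_0+sT_1)\succeq(1-s)F(T_0)+sF(T_1)
\end{equation}
for all $s\in[0,1]$ and all such $T_0,T_1\in\Herm^n$. It is \emph{operator concave} if it is $n$-concave for every $n$. Reversing the inequality gives the convex notions.

\subsection{Self-concordant barriers}

A closed, strictly convex $C^3$ function $G$ with open domain is a \emph{$\nu$-self-concordant barrier} for $\cl\dom G$ if, for all $x\in\dom G$ and all $h$,
\[
|\D^3G(x)[h,h,h]|\leq2\bigl(\D^2G(x)[h,h]\bigr)^{3/2},\qquad 2\D G(x)[h]-\D^2G(x)[h,h]\leq\nu.
\]
It is \emph{$\nu$-logarithmically homogeneous} if $G(\tau x)=G(x)-\nu\log\tau$ for $\tau>0$. The standard example is $-\log\det$ on $\Herm^n_{++}$, with $\nu=n$. Barriers and their parameters add over Cartesian products.

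\begin{defn}[{\cite[Definition 5.1.1]{NN}}]
Let $\K$ be a closed convex cone in a finite-dimensional real vector space $\mathbb{V}'$. A $C^3$ map $f:\dom f\to\mathbb{V}'$ is \emph{$(\K,1)$-compatible} with $\cl\dom f$ if it is concave for the order induced by $\K$ and
\[
-\D^3f(x)[h,h,h]-3\D^2f(x)[h,h]\in\K
\]
whenever $x\in\dom f$ and $x\pm h\in\cl\dom f$.
\end{defn}

As in~\cite{HSF}, two known facts lead from compatibility to optimal barriers. The first is a special case of a theorem of Nesterov and Nemirovskii~\cite[Proposition 5.1.7]{NN}. The second is due to Fawzi and Saunderson~\cite[Section 3.3]{FS}. Short proofs of both are included in Appendix~\ref{app}.

\begin{lem}\label{lem:barrier}
If $f$ is $(\R_+,1)$-compatible with $\cl\dom f$, and $G$ is a $\nu$-self-concordant barrier for $\cl\dom f$, then $-\log(f(x)-t)+G(x)$ is a $(1+\nu)$-self-concordant barrier for $\cl\hypo f$.
\end{lem}

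\begin{lem}\label{lem:lower}
Let $f:\Herm^{n_1}_{++}\times\dots\times\Herm^{n_l}_{++}\to\R$ be concave and positively homogeneous of degree one. Every self-concordant barrier for $\cl\hypo f$ has parameter at least $1+n_1+\dots+n_l$.
\end{lem}

\section{Matrix concavity and self-concordance}\label{sec:criterion}

Operator concave functions are $2$-concave, so the following theorem contains~\cite[Theorem 3.1]{HSF}.

\begin{thm}\label{thm:main}
Let $\K\subset\mathbb{V}'$ be a closed convex cone with dual cone $\K_*$, and let $f:\dom f\to\mathbb{V}'$ be $C^3$. Assume that
\[
F(t)=\langle z,f(x+th)\rangle
\]
is $2$-concave on $(-1,1)$ whenever $z\in\K_*$, $x\in\dom f$ and $x\pm h\in\cl\dom f$. Then $f$ is $(\K,1)$-compatible with $\cl\dom f$.
\end{thm}

The proof consists of the next lemma and duality.

\begin{lem}\label{lem:two}
Every $2$-concave $C^3$ function $F$ on $(-1,1)$ satisfies $|F'''(0)|\leq-3F''(0)$.
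\end{lem}
\begin{proof}
After subtracting an affine function, we have $F(t)=t^2k(t)$, where $k$ is continuous, $k(0)=F''(0)/2$ and $k'(0)=F'''(0)/6$. For $0<\varepsilon<1$ and $|c|<1$, consider the segment
\[
T_s=(1-s)\begin{bmatrix}0&\varepsilon\\ \varepsilon&0\end{bmatrix}+s\begin{bmatrix}0&0\\0&c\end{bmatrix},\qquad 0\leq s\leq1.
\]
Since $F(T_s)=T_s\,k(T_s)\,T_s$ and $T_se_1=(1-s)\varepsilon e_2$, the $(1,1)$ entry of~\eqref{eq:concave} reads
\[
(1-s)^2\varepsilon^2\,k(T_s)_{22}\geq(1-s)\varepsilon^2\,k(T_0)_{22}.
\]
For $s<1$, divide by $(1-s)\varepsilon^2$ and let $\varepsilon\to0$. The matrices become diagonal, leaving
\[
(1-s)\,k(sc)\geq k(0).
\]
Equality holds at $s=0$, so differentiating there gives $c\,k'(0)\geq k(0)$. Letting $c\to\pm1$ yields $|k'(0)|\leq-k(0)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x\in\dom f$ and $x\pm h\in\cl\dom f$. For every $z\in\K_*$, Lemma~\ref{lem:two} gives
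\[
\langle z,\D^2f(x)[h,h]\rangle\leq0,\qquad\langle z,\D^3f(x)[h,h,h]+3\D^2f(x)[h,h]\rangle\leq0.
\]
The first inequality extends to all $h$ by scaling, so each $\langle z,f\rangle$ is concave. As $\K$ is the dual of $\K_*$, both requirements of compatibility follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:barrier} to $-f$, and replace $t$ by $-t$.
\end{proof}

\begin{rem}
The hypothesis is strictly weaker than that of~\cite{HSF}: the polynomial $t^2+t^4/10$ is $2$-convex but not $3$-convex on $(-1,1)$, by~\cite[Theorem 2.3 and Proposition 1.4]{HT}. Ordinary concavity is not enough in Lemma~\ref{lem:two}, as $F(t)=-e^{4t}$ shows.
\end{rem}

\section{Proof of Theorems~\ref{thm:renyi} and~\ref{thm:perspective}}\label{sec:renyi}

This section is independent of Section~\ref{sec:criterion}. Its goal is a direct proof of the following statement, which is~\cite[Lemma 4.1]{HSF}.

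\begin{lem}\label{lem:renyi}
Each of the following functions is $(\R_+,1)$-compatible with the closure of its domain:
\begin{enumerate}[label=(\roman*)]
\item $\Psi_\alpha$, for $\alpha\in[\frac12,1]$;
\item $-\Psi_\alpha$, for $\alpha\in[1,2]$;
\item $-\mathbf{D}_\alpha$, for $\alpha\in[\frac12,1)$.
\end{enumerate}
\end{lem}

Given this, Lemma~\ref{lem:barrier} produces the three barriers in Theorems~\ref{thm:renyi} and~\ref{thm:perspective}, after replacing $t$ by $-t$ for the epigraphs. All three functions are homogeneous of degree one. Hence the barriers are logarithmically homogeneous, and their parameters are optimal by Lemma~\ref{lem:lower}.

To prove Lemma~\ref{lem:renyi} for a function $f$, it suffices to check~\eqref{eq:key} for each restriction $F(t)=f(x+th)$ with $x\pm h\in\cl\dom f$. Concavity needs no separate proof, because~\eqref{eq:key} forces $F''(0)\leq0$.

\subsection{A contour integral}

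Let $\U=\{z\in\mathbb{C}:\im z\geq0\}$. For $R>1$, let $\Gamma$ be the semicircle in $\U$ running from $R$ to $-R$, and put
\[
E=\Gamma\cup[-R,-1)\cup(1,R].
\]
Suppose that $F:(-1,1)\to\R$ is analytic at $0$, and that $R$ is so large that $F$ is represented by its Taylor series $\sum_jc_jt^j$ on a neighborhood of $[-1/R,1/R]$. Then $zF(1/z)$ is defined on $E$, by means of the series when $z$ is not real. The next lemma amounts to Stieltjes inversion for two moments.

\begin{lem}\label{lem:contour}
In this setting, suppose that for each $\delta>0$ there is a function $g_\delta$, continuous on $\U$ and holomorphic in its interior, such that
\begin{enumerate}[label=(\alph*)]
\item $\im g_\delta(x)\geq0$ for all real $x$;
\item $g_\delta(z)\to zF(1/z)$ as $\delta\to0$, uniformly on compact subsets of $E$.
\end{enumerate}
Then $F$ satisfies~\eqref{eq:key}.
\end{lem}
\begin{proof}
Fix $1<r<R$. For an integer $m$, the integral $\int_\Gamma z^m\,dz$ equals $i\pi$ if $m=-1$ and is real otherwise. Since the $c_j$ are real, termwise integration, followed by (b) and Cauchy's theorem on the half-disc, gives
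\[
\pi(rc_2\pm c_3)=\im\int_\Gamma(r\pm z)\,zF(1/z)\,dz=-\lim_{\delta\to0}\int_{-R}^R(r\pm x)\im g_\delta(x)\,dx.
\]
The last integrand is nonnegative for $|x|\leq r$, by (a). For $r\leq|x|\leq R$ it tends uniformly to zero, by (b), because $F$ is real. Thus $rc_2\pm c_3\leq0$. Letting $r\to1$ gives $|c_3|\leq-c_2$, which is~\eqref{eq:key}.
\end{proof}

\subsection{The trace function at complex matrices}

Assume that $\alpha\in(\frac12,2]$ and $\alpha\neq1$. Put $p=(1-\alpha)/\alpha$, so that $0<|p|<1$. By similarity, $\Psi_\alpha(X,Y)$ is the sum of the $\alpha$-th powers of the eigenvalues of $Y^pX$. We extend it to complex matrices by the same formula, counting algebraic multiplicities:
\[
\Psi(A,B)=\sum_{j=1}^n\lambda_j(B^pA)^\alpha,\qquad 0^\alpha=0.
\]
Two branches have to be fixed. The interval
\[
J=\{\theta+p\psi:\theta,\psi\in[0,\pi]\}
\]
contains $[0,\pi/\alpha]$ and has length $(1+|p|)\pi<2\pi$. We define $\lambda^\alpha$ by taking $\arg\lambda$ in a fixed open interval of length $2\pi$ containing $J$. For all other powers, and for logarithms, we take arguments in $(-\pi/2,3\pi/2)$.

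Let $\Omega$ be the set of pairs $(A,B)$ for which the formula makes sense: $B$ is invertible, and the nonzero eigenvalues of $B$ and $B^pA$ avoid their respective branch cuts. Then $\Psi$ is continuous on $\Omega$, by continuity of eigenvalues. On the open subset where $A$ is invertible, $\Psi(A,B)=\tr[(B^pA)^\alpha]$ is holomorphic, by the holomorphic functional calculus.

\begin{lem}\label{lem:sign}
Let $\im A\succeq0$ and $\im B\succ0$. Then $(A,B)\in\Omega$. If $\alpha<1$, then $\im\Psi(A,B)\geq0$. If $\alpha>1$ and $A$ is Hermitian, then $\im\Psi(A,B)\leq0$.
\end{lem}
\begin{proof}
We begin with the sector property of matrix powers that underlies~\cite{Epstein,Hiai}. Inversion reverses the sign of a definite imaginary part, since $\im M^{-1}=-M^{-1}(\im M)(M^{-1})^*$. For $0<q<1$, Euler's integral
\[
B^{-q}=\frac{\sin\pi q}{\pi}\int_0^\infty s^{-q}(B+sI)^{-1}\,ds
\]
therefore gives $\im B^{-q}\prec0$, and hence $\im B^q\succ0$. The same holds with $-B^{-1}$ in place of $B$, and $(-B^{-1})^p=e^{i\pi p}B^{-p}$. So, for $v\neq0$, the number $b=v^*B^{-p}v$ satisfies
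\[
p\im b<0,\qquad p\im(e^{i\pi p}b)>0.
\]
The first inequality lets us write $b=|b|e^{-ip\psi}\neq0$ with $0<\psi<\pi/|p|$, and the second then forces $\psi<\pi$.

Now let $B^pAv=\lambda v$ with $\lambda\neq0$ and $v\neq0$. Then $\lambda=v^*Av/b$, and $v^*Av$ has an argument $\theta\in[0,\pi]$. Hence $\lambda$ has the argument $\theta+p\psi\in J$. This shows that $(A,B)\in\Omega$ and that
\begin{equation}\label{eq:angle}
\lambda^\alpha=|\lambda|^\alpha e^{i\varphi},\qquad\varphi=\alpha\theta+(1-\alpha)\psi.
\end{equation}
If $\alpha<1$, then $\varphi\in[0,\pi]$. If $1<\alpha\leq2$ and $A$ is Hermitian, there are two possibilities. Either $\theta=0$ and $\varphi=-(\alpha-1)\psi\in[-\pi,0]$, or $\theta=\pi$ and $\varphi=\pi+(\alpha-1)(\pi-\psi)\in[\pi,2\pi]$. In every case $\sin\varphi$ has the required sign, and we sum over the eigenvalues.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:renyi}}

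The function $\Psi_1(X,Y)=\tr X$ is linear. Inequality~\eqref{eq:key} for $\alpha=\frac12$ follows by letting $\alpha\downarrow\frac12$, because $\Psi_\alpha(X,Y)$ is smooth in $(\alpha,X,Y)$. We may therefore keep the assumptions on $\alpha$ made in the previous subsection.

Fix $X,Y\in\Herm^n_{++}$ and $H,V\in\Herm^n$ with $X\pm H\succeq0$ and $Y\pm V\succeq0$, and set
\[
F(t)=\Psi(X+tH,Y+tV),\qquad P_\delta(z)=\Psi(zX+H,\,zY+V+i\delta I).
\]
For $\delta>0$, Lemma~\ref{lem:sign} shows that $P_\delta$ is defined and continuous on $\U$. It is holomorphic for $\im z>0$, where $zX+H$ is invertible.

To find the limit as $\delta\to0$, let $z\in E$ and put $A=X+H/z$ and $B=Y+V/z$. These matrices are positive definite if $z$ is real, and they approach $X$ and $Y$ uniformly on $\Gamma$ as $R\to\infty$. For large $R$, the eigenvalues of $B$ and the eigenvalues $\lambda$ of $B^pA$ are thus nonzero, with arguments as small as we please. Since $\arg z\in[0,\pi]$ and $[0,\pi/\alpha]\subset J$, our branches then satisfy
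\[
(zB)^p(zA)=z^{1/\alpha}B^pA,\qquad(z^{1/\alpha}\lambda)^\alpha=z\lambda^\alpha.
\]
Consequently $(zA,zB)\in\Omega$ and $P_0(z)=zF(1/z)$. As $P_\delta(z)$ is jointly continuous on $[0,1]\times E$, we have $P_\delta\to P_0$ uniformly on compact subsets of $E$.

\paragraph{Parts (i) and (ii)}
For real $z$, the matrix $zX+H$ is Hermitian. By Lemma~\ref{lem:sign}, we can therefore apply Lemma~\ref{lem:contour} to $F$ with $g_\delta=P_\delta$ when $\alpha<1$, and to $-F$ with $g_\delta=-P_\delta$ when $\alpha>1$.

\paragraph{Part (iii)}
Let $\alpha<1$, $u>0$ and $|s|\leq u$. Up to the positive factor $(1-\alpha)^{-1}$, the restriction of $-\mathbf{D}_\alpha$ to the line through $(u,X,Y)$ in the direction $(s,H,V)$ is
\[
L(t)=(u+ts)\log\frac{F(t)}{u+ts}.
\]
Write $w=uz+s$ and, with $0\log0=0$, put
\[
g_\delta(z)=w\log\bigl(P_\delta(z)+i\delta\bigr)-w\log w.
\]
For $\delta>0$, Lemma~\ref{lem:sign} gives $\im(P_\delta+i\delta)>0$ on $\U$, so $g_\delta$ is continuous on $\U$ and holomorphic in its interior. For real $z$ with $w\neq0$,
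\[
\im g_\delta(z)=w\bigl(\arg(P_\delta(z)+i\delta)-\arg w\bigr)\geq0,
\]
because $\arg w$ is $0$ for $w>0$ and $\pi$ for $w<0$. This is condition (a).

On $E$ we have $P_0(z)=zF(1/z)$ and $w=z(u+s/z)$. For large $R$, the factors $F(1/z)$ and $u+s/z$ are nonzero and have small arguments. So both logarithms in $g_0$ are taken away from the cut, the two terms $w\log z$ cancel, and $g_0(z)=zL(1/z)$. Joint continuity in $(\delta,z)$ gives condition (b), and Lemma~\ref{lem:contour} applies to $L$. \qed

\section{Conclusion}

The self-concordance criterion of~\cite{HSF} follows from one entry of a $2\times2$ matrix inequality, and the three sandwiched R\'enyi barriers follow from the angle formula~\eqref{eq:angle} and Cauchy's theorem. The second argument bypasses operator concavity along lines, and it yields joint concavity or convexity of $\Psi_\alpha$ for $\alpha\in[\frac12,2]$ as a by-product.

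Formula~\eqref{eq:angle} also explains the endpoint $\alpha=2$: beyond it, $\sin\varphi$ can take either sign when $A$ is Hermitian. Inequality~\eqref{eq:key} itself then fails, since $F(t)=-(1+t)^{1-\alpha}$ has $|F'''(0)|=-(\alpha+1)F''(0)$. We have not addressed the conjecture in~\cite[Section 6]{HSF} on the best compatibility constant for $\alpha>2$.

\appendix

\section{Auxiliary proofs}\label{app}

The arguments here follow~\cite{NN,Nesterov} and~\cite{FS}. They use two textbook properties of a $\nu$-self-concordant barrier $G$ for a closed convex set $Q$.
\begin{enumerate}[label=(B\arabic*)]
\item If $x\in\interior Q$ and $\D^2G(x)[h,h]<1$, then $x\pm h\in\interior Q$~\cite[Theorem 5.1.5]{Nesterov}.
\item Let $x\in\interior Q$, let $p_0,\dots,p_m$ be recession directions of $Q$ with $x-\sum_jp_j\in Q$, and let $\beta_j>0$ satisfy $x-\beta_jp_j\notin\interior Q$. Then $\nu\geq\sum_j1/\beta_j$~\cite[Theorem 5.4.1]{Nesterov}.
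\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:barrier}}

The function $\Phi(t,x)=-\log(f(x)-t)+G(x)$ is strictly convex, because $f$ is concave and both $G$ and $-\log$ are strictly convex. It tends to infinity at the boundary of its domain, because a concave function is bounded above on bounded sets.

Restrict $\Phi$, $G$ and $\rho=f(x)-t$ to a line, and at a given point put
\[
a=-\rho'/\rho,\qquad b=(-\rho''/\rho)^{1/2},\qquad c=(G'')^{1/2}.
\]
Then
\[
\Phi'=a+G',\qquad\Phi''=a^2+b^2+c^2,\qquad\Phi'''=2a^3+3ab^2-\rho'''/\rho+G'''.
\]
In particular, $2\Phi'-\Phi''\leq(2a-a^2)+(2G'-G'')\leq1+\nu$.

Let $h$ be the $x$-component of the direction of the line. By (B1), compatibility applies to $\pm h/\gamma$ for every $\gamma>c$, and so $|\rho'''|/\rho\leq3b^2c$. With $\sigma=|a|+c$, it follows that
\[
|\Phi'''|\leq2|a|^3+3b^2\sigma+2c^3=3\sigma\Phi''-\sigma^3\leq2(\Phi'')^{3/2},
\]
where the last step maximizes the cubic over $\sigma\geq0$. \qed

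\subsection{Proof of Lemma~\ref{lem:lower}}

Put $m=n_1+\dots+n_l$, and regard points of $\dom f$ as block diagonal $m\times m$ matrices. For $0<\varepsilon<1$, the matrices
\[
M_j=(1-\varepsilon)e_je_j^*+\frac{\varepsilon}{m}I,\qquad j=1,\dots,m,
\]
lie in $\dom f$ and sum to $I$. By concavity and homogeneity, $d=f(I)-\sum_jf(M_j)\geq0$.

For $\tau>0$, the vectors $p_0=(-\tau,0)$ and $p_j=(f(M_j),M_j)$ belong to the convex cone $Q=\cl\hypo f$, so they are recession directions. Their sum $x=(f(I)-d-\tau,I)$ is interior to $Q$. The point $x-(1+d/\tau)p_0=(f(I),I)$ is not interior. For $j\geq1$, neither is $x-p_j/(1-\varepsilon)$, whose matrix part has a negative diagonal entry. By (B2), every barrier parameter satisfies
\[
\nu\geq\frac{\tau}{\tau+d}+m(1-\varepsilon).
\]
Let $\tau\to\infty$ and then $\varepsilon\to0$. \qed

\begin{thebibliography}{99}

\bibitem{NN} Y.~Nesterov and A.~Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

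\bibitem{FT} L.~Faybusovich and T.~Tsuchiya, ``Matrix monotonicity and self-concordance: how to handle quantum entropy in optimization problems,'' \emph{Optim. Lett.}, vol.~11, 2017.

\bibitem{FS} H.~Fawzi and J.~Saunderson, ``Optimal self-concordant barriers for quantum relative entropies,'' \emph{SIAM J. Optim.}, vol.~33, 2023. arXiv:2205.04581.

\bibitem{HSF} K.~He, J.~Saunderson, and H.~Fawzi, ``Operator convexity along lines, self-concordance, and sandwiched R\'enyi entropies,'' arXiv:2502.05627, 2025.

\bibitem{BS} J.~Bendat and S.~Sherman, ``Monotone and convex operator functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~79, pp.~58--71, 1955.

\bibitem{HP} F.~Hansen and G.~K. Pedersen, ``Jensen's inequality for operators and L\"owner's theorem,'' \emph{Math. Ann.}, vol.~258, pp.~229--241, 1982.

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{HT} F.~Hansen and J.~Tomiyama, ``Differential analysis of matrix convex functions,'' \emph{Linear Algebra Appl.}, vol.~420, pp.~102--116, 2007. arXiv:math/0601290.

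\bibitem{Kraus} F.~Kraus, ``\"Uber konvexe Matrixfunktionen,'' \emph{Math. Z.}, vol.~41, pp.~18--42, 1936.

\bibitem{MDSFT} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: a new generalization and some properties,'' \emph{J. Math. Phys.}, vol.~54, 122203, 2013.

\bibitem{WWY} M.~M. Wilde, A.~Winter, and D.~Yang, ``Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy,'' \emph{Comm. Math. Phys.}, vol.~331, pp.~593--622, 2014.

\bibitem{Hiai} F.~Hiai, ``Concavity of certain matrix trace and norm functions,'' \emph{Linear Algebra Appl.}, vol.~439, 2013. arXiv:1210.7524.

\bibitem{ENG} A.~Ebadian, I.~Nikoufar, and M.~Eshaghi Gordji, ``Perspectives of matrix convex functions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~108, pp.~7313--7314, 2011.

\bibitem{Epstein} H.~Epstein, ``Remarks on two theorems of E.~Lieb,'' \emph{Comm. Math. Phys.}, vol.~31, pp.~317--325, 1973.

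\bibitem{Nesterov} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed. Springer, 2018.

\end{thebibliography}

\end{document}
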